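\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\de}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\VV}{\operatorname{Var}}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Exact rates of normal approximation for Monte Carlo integration on $[0,1]^\iota$, $\iota=1,\dots,d$, with a single Dirichlet determinantal point pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
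\maketitle

\begin{abstract}
Coeurjolly, Mazoyer and Amblard estimate integrals in dimension $\iota\le d$ from the $N$ points of a Dirichlet determinantal point process on $[0,1]^d$. They prove a central limit theorem for bounded integrands of Sobolev regularity $s>1/2$. We determine the exact order of the Kolmogorov distance in this theorem for every $d$, every $\iota$ and every $s>1/2$, without boundedness. When $\iota\ge2$ and $s\ge(\iota+4)/6$, the order is $N^{-1/2-1/(2d)}$, which is smaller than for independent sampling, and we compute the Edgeworth term. The case $d=1$ gives the exact rate for linear statistics of Haar unitary matrices on each Sobolev class. We also extend the central limit theorem to all integrands with finite asymptotic variance, and show that this variance can be estimated consistently from the same $N$ function values.
\end{abstract}

\section*{Introduction}

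We study the error made when an integral $\mu(f)=\int_{[0,1]^\iota}f(u)\de u$ is replaced by the average $\widehat\mu_N(f)$ of $f$ over $N$ random nodes. The nodes are drawn in $[0,1]^d$, $d\ge\iota$, with no knowledge of $f$, so one design serves for many integrands. To attach a confidence interval to $\widehat\mu_N(f)$, one needs a central limit theorem (CLT), a bound on its accuracy, and an estimate of the variance.

Independent nodes provide all three: the variance has order $N^{-1}$, it is easy to estimate, and the Berry--Esseen bound has order $N^{-1/2}$ if $f\in L^3$. Determinantal point processes (DPPs) give smaller variances. Bardenet and Hardy \cite{BH} obtain $N^{-1-1/d}$ and a CLT for $C^1$ integrands. The order $N^{-1-2/d}$ of stratified sampling is reached with Bergman kernels \cite{LB}, and wavelet kernels give $N^{-1-2s/d}$ under regularity $s\le1$ \cite{TGBG}.

Our starting point is the work of Coeurjolly, Mazoyer and Amblard \cite{CMA} on the Dirichlet DPP, a translation invariant process whose coordinate projections are explicit. Their Theorem~3.1 identifies the limit $\sigma^2(f)$ of $N^{1+1/d}\VV[\widehat\mu_N(f)]$ for $f$ in the Sobolev space $\HH^s$, where $s>1/2$ (or $s\ge1/2$ if $d=1$). For bounded $f$ it gives a CLT, through Soshnikov's criterion \cite{Sos02}. An analogue on spheres, with a CLT for bounded $f\in\HH^{1/2}$, is in \cite{LMO}. The conclusion of \cite{CMA} leaves open the rate of convergence to normality and the estimation of $\sigma^2(f)$ from one realization.

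Normal approximation bounds for wide classes of DPPs appear in \cite{DGTT,CXY}. They are at best comparable with the rate for independent nodes. For $d=1$, the Dirichlet DPP is the spectrum of a Haar unitary matrix. There the CLT holds on $\HH^{1/2}$ \cite{DE}, the convergence is superexponential for trigonometric polynomials \cite{Joh}, and a Wasserstein rate close to $N^{-1}$ holds for smooth enough functions \cite{DS}. Related Kolmogorov bounds for sine processes are in \cite{Buf,Gor}. To our knowledge, the exact rate on $\HH^s$ was not known in any dimension.

We answer both questions of \cite{CMA}. Theorems~\ref{thm:main} and~\ref{thm:proj} give matching upper and lower bounds on the Kolmogorov distance for all $d$, $\iota$ and $s>1/2$. For $d\ge2$ and moderately regular $f$, the rate is $N^{-1/2-1/(2d)}$. This is smaller, by a factor $N^{-1/d}$, than the inverse standard deviation of the sum $N\widehat\mu_N(f)$. The gain comes from a cancellation of surface terms in the cumulants. For smooth symbols this cancellation is visible in Szeg\H o expansions on boxes \cite{Tho,Die}; we need a quantitative form of it that holds for rough, unbounded functions.

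Section~\ref{sec:back} fixes notation, and Section~\ref{sec:dir} describes the process and its cumulants. The results on integration are stated in Section~\ref{sec:MC}. Appendix~\ref{app} contains the proofs.

\section{Background and notation}\label{sec:back}

\subsection{Determinantal point processes}

We identify $B=[0,1]^d$ with the torus. Let $P$ be an orthogonal projection of rank $N$ on $L^2(B)$, with kernel $K$. The associated DPP $\{u_1,\dots,u_N\}$ has joint density $\det[K(x_a,x_{a'})]_{a,a'\le N}/N!$ and intensity functions $\rho^{(k)}=\det[K(x_a,x_{a'})]_{a,a'\le k}$, see \cite{HKPV}. For $f\in L^2(B)$, possibly complex, put $S(f)=\sum_af(u_a)$. Then
\begin{equation}\label{eq:V}
V(f):=\EE|S(f)-\EE S(f)|^2=\frac12\int_{B^2}|f(x)-f(y)|^2|K(x,y)|^2\de x\,\de y.
\end{equation}
We write $\Cum(g_1,\dots,g_k)$ for the joint cumulant of $S(g_1),\dots,S(g_k)$, and $\Cum_k(g)$ when all arguments equal $g$. Functions also denote multiplication operators. The trace and Hilbert--Schmidt norms are $\|\cdot\|_\tr$ and $\|\cdot\|_\HS$.

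\subsection{Sobolev spaces}

Let $\phi_j(x)=e^{2\ii\pi j^\top x}$, let $\widehat f(j)$ be the Fourier coefficients of $f$, and write $|j|=\|j\|_\infty$. The space $\HH^s$ consists of the square integrable functions with
\[
|f|_s^2:=\sum_{j\ne0}|j|^{2s}|\widehat f(j)|^2<\infty.
\]
In particular $|f|_0=\|f-\mu(f)\|_2$. In dimension $\iota$ we use the Sobolev inequality $\|f-\mu(f)\|_3\le C|f|_{\iota/6}$, and the equivalence
\begin{equation}\label{eq:gag}
|f|_s^2\asymp\int_{\RR^\iota}\|f(\cdot+y)-f\|_2^2\,|y|^{-\iota-2s}\de y,\qquad0<s<1.
\end{equation}
Integrands are real unless otherwise stated.

\section{The $(N,d)$-Dirichlet DPP and its cumulants}\label{sec:dir}

\subsection{The $(N,d)$-Dirichlet DPP}

Let $N=n_1\cdots n_d$ and $E_N=\prod_i\{0,\dots,n_i-1\}$. From now on, $P$ is the projection onto the span of $\{\phi_j:j\in E_N\}$. Put $n=N^{1/d}$. As in \cite{CMA}, $N$ tends to infinity along a sequence such that
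\begin{equation}\label{eq:frame}
n_i/n\to\kappa_i\in(0,\infty),\qquad i=1,\dots,d.
\end{equation}
Expanding \eqref{eq:V} in Fourier series gives \cite[Proposition~3.1]{CMA}
\begin{equation}\label{eq:VF}
V(f)=N\sum_j(1-w(j))|\widehat f(j)|^2,\qquad w(j)=\prod_{i=1}^d\Big(1-\frac{|j_i|}{n_i}\Big)_+.
\end{equation}
Note that $1-w(j)\asymp\omega(j)$, where $\omega(j)=\min(1,|j|/n)$.

\subsection{Cumulants of an $(N,d)$-Dirichlet DPP}

Set $G(j_1,\dots,j_k)=\Cum(\phi_{j_1},\dots,\phi_{j_k})$. By translation invariance, $G$ vanishes unless the frequencies sum to zero.

\begin{proposition}\label{prop:G}
Let $k\ge3$ and let $j_1,\dots,j_k\in\ZZ^d$ sum to zero.

(i) With $C$ independent of $k$, $N$ and the frequencies,
\[
|G(j_1,\dots,j_k)|\le C^kk!\,N\,\max_a\omega(j_a)\,\min_a\omega(j_a).
\]

(ii) If all $j_a$ lie on the first axis and $k\max_a|j_a|\le n_1$, then $G(j_1,\dots,j_k)=0$.

(iii) If $j+j'+j''=0$ and $m_i=\max(|j_i|,|j'_i|,|j''_i|)$ for $i=1,\dots,d$, then
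\[
G(j,j',j'')=N\{1-w(j)-w(j')-w(j'')+2w(m)\}.
\]
\end{proposition}

At fixed frequencies the variance has order $n^{d-1}$, whereas (i) bounds all higher cumulants by $\mathcal O(n^{d-2})$. The presence of the \emph{smallest} frequency in (i) is what leads to sharp regularity thresholds.

\section{Normal approximation with the Dirichlet kernel}\label{sec:MC}

\subsection{Objective}

The estimator $\widehat\mu_N(f)=S(f)/N$ is unbiased for $\mu(f)$. For nonconstant $f\in L^2(B)$ we study
\[
W_N(f)=\frac{\widehat\mu_N(f)-\mu(f)}{\sqrt{\VV[\widehat\mu_N(f)]}},\qquad
\Delta_N(f)=\sup_{x\in\RR}\big|\PP(W_N(f)\le x)-\Phi(x)\big|,
\]
where $\Phi$ is the standard normal distribution function. We standardize by the exact variance because \eqref{eq:frame} carries no rate. Since $\Delta_N$ is unchanged when $f$ is rescaled or shifted by a constant, we work with the classes
\[
\mathcal F^s_M=\{f\in\HH^s:\ 0<|f|_s\le M|f|_0\},\qquad M>1.
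\]
Every nonconstant $f\in\HH^s$ belongs to one of them.

\subsection{Case $\iota=d$}

For $s>1/2$ let $\delta_N=N^{-\beta}$, where $\beta$ is given by the following table.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{cc|cc}
\multicolumn{2}{c|}{d\ge2}&\multicolumn{2}{c}{d=1}\\\hline
s<d/6&\dfrac{2s-1}{d-2s}&s<2/3&\dfrac{2s-1}{2-2s}\\
d/6\le s<(d+4)/6&\dfrac{3(2s-1)}{2d}&2/3\le s<3/2&\dfrac{3(2s-1)}2\\
s\ge(d+4)/6&\dfrac{d+1}{2d}&s>3/2&2s
\end{array}
\]
In the remaining case $d=1$, $s=3/2$, let $\delta_N=N^{-3}\sqrt{\log N}$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:frame}.

(i) For every $f\in L^2(B)$,
\[
N^{1+1/d}\VV[\widehat\mu_N(f)]\to\sigma^2(f)=\sum_j\Big(\sum_{i}\frac{|j_i|}{\kappa_i}\Big)|\widehat f(j)|^2\in[0,\infty].
\]
Whenever the limit is finite, that is for every $f\in\HH^{1/2}$, the variable $\sqrt{N^{1+1/d}}\,(\widehat\mu_N(f)-\mu(f))$ converges in distribution to $\mathcal N(0,\sigma^2(f))$.

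(ii) Let $s>1/2$ and $M>1$. There are $c,C>0$ such that, for all large $N$,
\[
c\,\delta_N\le\sup_{f\in\mathcal F^s_M}\Delta_N(f)\le C\,\delta_N.
\]

(iii) Let $s>1/2$ and $\varepsilon_N\to0$. The functions $f$ such that $\Delta_N(f)>\varepsilon_N\delta_N$ for infinitely many $N$ form a residual subset of $\HH^s$.

(iv) Let $d\ge2$ and let $f\in\HH^{(d+4)/6}$ be nonconstant. Uniformly in $x$,
\[
\PP(W_N(f)\le x)=\Phi(x)+\frac{\tau(f)}{6\sigma^3(f)}(1-x^2)\Phi'(x)\,N^{-\frac{d+1}{2d}}+o\big(N^{-\frac{d+1}{2d}}\big).
\]
Here, with $m$ as in Proposition~\ref{prop:G}, $\tau(f)$ is the absolutely convergent series
\[
\tau(f)=\sum_{j+j'+j''=0}\widehat f(j)\widehat f(j')\widehat f(j'')\sum_{i<l}\frac{2m_im_l-|j_ij_l|-|j'_ij'_l|-|j''_ij''_l|}{\kappa_i\kappa_l}.
\]
\end{thm}

Part (i) contains parts (ii) and (iii) of \cite[Theorem~3.1]{CMA}. Part (ii) is the main statement, and (iii) shows that its rate remains optimal when $f$ is held fixed. For $d\ge2$, no amount of smoothness improves on $N^{-(d+1)/(2d)}$: the function $2\cos2\pi x_1+2\cos2\pi x_2+2\cos2\pi(x_1+x_2)$ has $\tau=12/(\kappa_1\kappa_2)$. In the plane, for instance, the rate is $N^{-3/4}$ on all of $\HH^1$.

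The lower bounds explain the table. In the first row, the worst integrands have a tall spike that the nodes seldom hit ($d\ge4$), or are staircases that make $S(f)$ nearly lattice valued ($d=1$). In the second row they have a bump whose width is the distance between nodes. In the last row, for $d\ge2$, the skewness comes from the faces of codimension two of $E_N$.

\subsection{Estimation of $\sigma^2(f)$}

For $\min_in_i\ge2$, define
\[
\widetilde\sigma_N^2(f)=\frac1{2N^{1-1/d}}\sum_{a\ne a'}\big(f(u_a)-f(u_{a'})\big)^2\frac{|K(u_a,u_{a'})|^2}{N^2-|K(u_a,u_{a'})|^2}.
\]
This is the continuous form of the Sen--Yates--Grundy estimator of survey sampling \cite{Sen,YG}; see \cite{LM} for determinantal designs in that field. It is nonnegative and requires no further evaluation of $f$. Its unbiasedness is classical, and the point here is its consistency.

\begin{proposition}\label{prop:est}
For $f\in L^2(B)$, $\EE\widetilde\sigma_N^2(f)=N^{1+1/d}\VV[\widehat\mu_N(f)]$. If $f$ is Lipschitz on the torus, then $\VV[\widetilde\sigma_N^2(f)]=\mathcal O(N^{-1})$. For every $f\in\HH^{1/2}$, $\widetilde\sigma_N(f)\to\sigma(f)$ in mean square. If moreover $f$ is nonconstant, then
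\[
\sqrt{N^{1+1/d}}\;\frac{\widehat\mu_N(f)-\mu(f)}{\widetilde\sigma_N(f)}\to\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{proposition}

\subsection{Case $I\subset\overline d$}

Let $I\subset\overline d=\{1,\dots,d\}$ have cardinality $\iota$, with $1\le\iota<d$. A function on $B_I=[0,1]^\iota$ is a function on $B$ that depends only on the coordinates in $I$. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:est} therefore apply to it. The rates can be better, however. Let $s_1=3/2$ and $s_\iota=(\iota+4)/6$ for $\iota\ge2$. For $s>1/2$ put $\delta_N=N^{-\beta}$, where
\[
\beta=\begin{cases}
(2s-\iota/d)/(\iota-2s)&\text{if }s<\iota/6,\\
(6s-3+d-\iota)/(2d)&\text{if }\iota/6\le s<s_\iota,\\
(d+1)/(2d)&\text{if }s\ge s_\iota,\ \iota\ge2,\\
(d-1+4s)/(2d)&\text{if }s\ge s_\iota,\ \iota=1.
\end{cases}
\]
When $\iota=1$ and $s=3/2$, multiply $\delta_N$ by $\sqrt{\log N}$.

\begin{thm}\label{thm:proj}
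With this $\delta_N$, parts (ii) and (iii) of Theorem~\ref{thm:main} hold for functions on $B_I$. If $\iota\ge2$, part (iv) holds for every nonconstant $f\in\HH^{(\iota+4)/6}(B_I)$.
\end{thm}

\subsection{Multivariate central limit theorem}

Let $\sigma(f,g)$ and $\widetilde\sigma_N(f,g)$ be the symmetric bilinear forms associated with the quadratic forms $\sigma^2$ and $\widetilde\sigma_N^2$.

\begin{corollary}\label{cor}
Let $f_1,\dots,f_k\in\HH^{1/2}$, each depending on an arbitrary set of coordinates. The vector $\sqrt{N^{1+1/d}}(\widehat\mu_N(f_l)-\mu(f_l))_{l\le k}$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma=[\sigma(f_l,f_{l'})]$. The matrix $[\widetilde\sigma_N(f_l,f_{l'})]$ converges to $\Sigma$ in probability.
\end{corollary}

\section{Conclusion}

For the Dirichlet DPP, a finite asymptotic variance suffices for a CLT and for asymptotically valid confidence intervals computed from one realization. The accuracy of the Gaussian approximation is now known, up to constants, on every Sobolev class above that threshold. The variance order $N^{-1-1/d}$ is exact for this estimator and is unchanged. We have not determined the rate of convergence for the studentized statistic.

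\appendix
\section{Proofs}\label{app}

Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They may depend on $d$, $s$, $M$ and the sequence in \eqref{eq:frame}, but not on $N$ or on the order $k$ of a cumulant.

\subsection{Proof of Proposition~\ref{prop:G}}

We start from the cumulant expansion used in \cite{Sos00}. For small bounded $g$,
\[
\log\EE e^{S(g)}=\log\det(1+(e^g-1)P)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\Tr\big[((e^g-1)P)^l\big].
\]
Take $g=\sum_az_a\phi_{j_a}$ and extract the coefficient of $z_1\cdots z_k$. The result is a sum over ordered partitions $\pi=(\pi_1,\dots,\pi_l)$ of $\{1,\dots,k\}$ into nonempty blocks, with weights $c_\pi=(-1)^{l-1}/l$. There are at most $2^kk!$ such partitions. The trace attached to $\pi$ counts the points of $E_N$ that stay in $E_N$ when shifted by each partial sum $\sum_{a\in\pi_1\cup\dots\cup\pi_h}j_a$, $0\le h\le l$. Let $R_i(\pi)$ be the maximum minus the minimum of the $i$th coordinates of these sums. Then
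\begin{equation}\label{eq:G}
G=N\sum_\pi c_\pi\prod_{i=1}^d(1-r_i(\pi)),\qquad r_i(\pi)=\min(1,R_i(\pi)/n_i).
\end{equation}
For $k=3$ this is (iii).

By the Diaconis--Shahshahani theorem \cite[Theorem~2.1]{DE}, any given joint moment of traces of powers of a Haar unitary matrix equals the corresponding Gaussian moment once the matrix is large enough. So for $d=1$, $k\ge3$ and fixed frequencies, \eqref{eq:G} vanishes for all large $N$. Applying this to each coordinate gives
\begin{equation}\label{eq:cancel}
\sum_\pi c_\pi=0,\qquad\sum_\pi c_\pi R_i(\pi)=0\quad(i=1,\dots,d).
\end{equation}
Since $R_i(\pi)\le k\max_a|j_a|$, (ii) follows.

For (i), order the frequencies so that $|j_1|\ge\dots\ge|j_k|$. Primes will refer to the tuple $(j_1+j_k,j_2,\dots,j_{k-1},0)$. We have $G'=0$ because $S(1)$ is constant. Moreover $R_i,R'_i\le k|j_1|$ and $|R_i-R'_i|\le2|j_k|$, so $|r_i-r'_i|\le C\omega(j_k)$. Hence
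\[
|G|=|G-G'|\le C2^kk!\,N\omega(j_k).
\]
This proves (i) if $k|j_1|>\min_in_i$, since then $\omega(j_1)\ge c/k$.

Otherwise $r_i=R_i/n_i$ and $r'_i=R'_i/n_i$. By \eqref{eq:cancel} we may replace the product in \eqref{eq:G}, for both tuples, by $\Psi(r)=\prod_i(1-r_i)-1+\sum_ir_i$. On $[0,1]^d$ we have $0\le\partial_i\Psi\le\sum_lr_l$. Thus $|\Psi(r)-\Psi(r')|\le Ck\,\omega(j_1)\omega(j_k)$, and summing over $\pi$ gives (i). \qed

\subsection{Notation and three lemmas}

We prove Theorems~\ref{thm:main} and~\ref{thm:proj} together. Integrands depend on the first $\iota$ coordinates, $1\le\iota\le d$, and $s>1/2$. Put
\[
v=n^{(d-1)/2},\qquad s'=\min(s,1),\qquad b=\frac{2-2s'}{2s'-1},\qquad L(g)=\sum_{j\ne0}|\widehat g(j)|.
\]
By \eqref{eq:VF},
\begin{equation}\label{eq:Vb}
cv^2|g|_0^2\le V(g)\le Cv^2|g|_{1/2}^2,\qquad V(g)\le N|g|_0^2.
\end{equation}
Third cumulants will be measured by
\[
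\Theta=\begin{cases}N\max(n^{-2},n^{\iota/2-3s})&\text{if }\iota\ge2,\\[2pt]
n^{d-1-2s}\big(\sum_{1\le j\le n}j^{2-2s}\big)^{1/2}&\text{if }\iota=1.\end{cases}
\]
In both cases $\Theta\ge cNn^{\iota/2-3s}$. For $d=1$ we have $\delta_N\asymp\Theta+N^{-1/b}$, the last term being omitted if $b=0$.

For $d\ge2$ we also fix $\alpha\in(0,(d-1)/2)$ and set $p=2+2s/\alpha$ and $\Lambda_*=v^{1/\alpha}$, so that $\Lambda_*/n\to\infty$. If $s<\iota/2$, we take $\alpha=\iota/2-s$, which gives $Nv^{-p}=N\Lambda_*^{\iota/2-3s}/v^3$. If $s\ge\iota/2$, we take $\alpha$ so small that $Nv^{-p}=o(\Theta/v^3)$. Comparing exponents,
\begin{equation}\label{eq:delta}
\delta_N\asymp\Theta v^{-3}+Nv^{-p}.
\end{equation}
The second term dominates if $s<\iota/6$ and is $o(\delta_N)$ if $s>\iota/6$.

We say that $g$ has degree at most $\Lambda\ge1$ if $\widehat g(j)=0$ for $|j|>\Lambda$. For such $g$, Cauchy--Schwarz gives $L(g)\le C\Lambda^\alpha|g|_s$. When $\iota=1$, it gives $L(g)\le C|g|_s$ for every $g\in\HH^s$.

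\begin{lemma}\label{lem:cum}
Let $k\ge3$, $|g|_s\le M$ and $L=L(g)$.

(i) If $\iota=1$, then
\[
\sum_{\substack{j_1+\dots+j_k=0\\k\max_a|j_a|>n_1}}\min_a|j_a|\prod_a|\widehat g(j_a)|\le C^kL^{k-3}\,\Theta/n^{d-1}.
\]

(ii) If $g$ has degree at most $\Lambda$, then $|\Cum_k(g)|\le C^kk!\,L^{k-3}(\Theta+N\Lambda^{\iota/2-3s})$.

(iii) If in addition $|r|_s\le M$ and $\widehat r(j)=0$ for $|j|\le\Lambda$, then the cumulant of order $k$ satisfies $|\Cum(r,g,\dots,g)|\le C^kk!\,L^{k-2}N\Lambda^{-2s}$.
\end{lemma}

\begin{proof}
We expand cumulants multilinearly in terms of $G$. Zero frequencies do not contribute. In (i) and (ii) we may assume, at the cost of a factor $k^3$, that $|j_1|\ge|j_2|\ge|j_3|$ are the three largest frequencies. Then $|j_1|\le k|j_2|$.

(i) Here $|j_2|\ge\max(|j_3|,n_1/k^2)$. For fixed $j_3,\dots,j_k$, Cauchy--Schwarz bounds the sum of $|\widehat g(j_1)\widehat g(j_2)|$ by $Ck^{4s}\max(|j_3|,n)^{-2s}$. The sum over $j_4,\dots,j_k$ gives $L^{k-3}$. Finally, since $6s-2>1$,
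\[
\sum_j\frac{|j|\,|\widehat g(j)|}{\max(|j|,n)^{2s}}\le C\Big(n^{-4s}\sum_{1\le j\le n}j^{2-2s}+\sum_{j>n}j^{2-6s}\Big)^{1/2}\le C\,\Theta/n^{d-1}.
\]

(ii) For $\iota=1$, combine (i) with Proposition~\ref{prop:G}(i)--(ii). For $\iota\ge2$, use
\begin{equation}\label{eq:three}
\max_a\omega(j_a)\min_a\omega(j_a)\le\omega(j_1)\omega(j_3)\le k\{\omega(j_1)\omega(j_2)\omega(j_3)\}^{2/3}.
\end{equation}
Let $g_*$ have Fourier coefficients $\omega(j)^{2/3}|\widehat g(j)|$. For fixed $j_4,\dots,j_k$, the sum over $j_1,j_2,j_3$ is at most a Fourier coefficient of $g_*^3$. Hence $|\Cum_k(g)|\le C^kk!\,NL^{k-3}\|g_*\|_3^3$. By the Sobolev inequality,
\[
\|g_*\|_3^3\le C\max_{1\le x\le\Lambda}\min(1,x/n)^2x^{\iota/2-3s}\le C\max(n^{-2},n^{\iota/2-3s},\Lambda^{\iota/2-3s}).
\]

(iii) The expansion remains valid for $r\in L^2$ by continuity. The frequency of $r$ exceeds $\Lambda$, so one of the other $k-1$ frequencies exceeds $\Lambda/k$. Cauchy--Schwarz on this pair gives $M^2k^s\Lambda^{-2s}$. The remaining frequencies give $L^{k-2}$, and $|G|\le C^kk!\,N$.
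\end{proof}

The next lemma lets us remove high frequencies while keeping the decay of the characteristic function.

\begin{lemma}\label{lem:damp}
Let $|\psi|=1$, and let $r\in L^2(B)$ be real with $\mu(r)=0$. Then
\[
\Big|\EE\prod_a\psi(u_a)\Big|\le e^{-V(\psi)/2},\qquad
\Big|\EE\Big[S(r)^2\prod_a\psi(u_a)\Big]\Big|\le e^5\,V(r)\,e^{-V(\psi)/4}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the inclusion of the range of $P$ into $L^2(B)$, and $Q=1-P$. By \eqref{eq:VF}, $\|QgJ\|_\HS^2=V(g)=V(\bar g)$ for $g\in L^2$. For a linear map $Y$ from the range of $P$ to $L^2(B)$, let
\[
\Omega_Y(x_1,\dots,x_N)=\det[(Y\phi_j)(x_a)]_{j\in E_N,\,a\le N}/\sqrt{N!}.
\]
The nodes have density $|\Omega_J|^2$, and Andr\'eief's identity reads
\[
\int_{B^N}\overline{\Omega_Y}\,\Omega_Z\prod_a\psi(x_a)\,\de x=\det(Y^*\psi Z).
\]
Applying $x\le e^{x-1}$ to singular values gives $|\det A|\le\exp(\|A\|_\tr-N)$ for $N\times N$ matrices. Also
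\[
\|J^*\psi J\|_\tr\le\tfrac12\big(N+\|J^*\psi J\|_\HS^2\big)=N-V(\psi)/2.
\]
Taking $Y=Z=J$ proves the first bound.

For the second, assume $r\ne0$ and put $X=QrJ$. We have $S(r)\Omega_J=\partial_z\Omega_{J+zrJ}|_{z=0}$. Since $rJ=X+J(J^*rJ)$ and $\Tr(J^*rJ)=N\mu(r)=0$, this equals $\partial_z\Omega_{J+zX}|_{z=0}$. The expectation to be bounded is therefore $\partial_z\partial_{z'}F(0,0)$, where
\[
F(z,z')=\det\big((J^*+z'X^*)\,\psi\,(J+zX)\big).
\]
Let $|z|=|z'|=V(r)^{-1/2}$. As $X=QX$, the terms $zJ^*\psi X$ and $z'X^*\psi J$ have trace norm at most $\sqrt{V(\psi)}$. The term $zz'X^*\psi X$ has trace norm at most $1$. So
\[
|F(z,z')|\le\exp\big(-V(\psi)/2+2\sqrt{V(\psi)}+1\big)\le e^{5-V(\psi)/4},
\]
and Cauchy's estimate concludes.
\end{proof}

The last lemma limits how close $f$ can be to a lattice valued function. It rests on a variant of the Fourier formula for the degree of a circle valued map \cite{BN}.

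\begin{lemma}\label{lem:osc}
If $f$ is real, $|f|_0\ge1/2$ and $|f|_s\le M$, then for $\xi\ne0$
\[
V(e^{\ii\xi f})\ge c\min\big(v^2\xi^2,\ v^2|\xi|,\ N|\xi|^{-b}\big).
\]
\end{lemma}

\begin{proof}
The hypotheses provide a frequency $m\ne0$ with $|m|\le C$ and $|\widehat f(m)|\ge c$, say with $m_1\ne0$. Let $\psi=e^{\ii\xi f}$. By \eqref{eq:gag}, or by the chain rule if $s'=1$,
\begin{equation}\label{eq:psi}
|\psi|_{s'}\le C|\xi|.
\end{equation}
For smooth $f$, the $m$th Fourier coefficient of the identity $\ii\xi\partial_1f=\bar\psi\,\partial_1\psi$ gives
\[
\ii\xi m_1\widehat f(m)=\sum_jj_1\widehat\psi(j)\overline{\widehat\psi(j-m)}.
\]
This extends to our $f$ through its Fourier partial sums. Indeed, the corresponding functions $\psi$ converge in $L^2$ and are bounded in $\HH^{s'}$, so they converge in $\HH^{1/2}$.

The term $j=m$ is at most $C|\psi|_{1/2}$. For the other terms $|j|\le C|j-m|$. Hence $c|\xi|\le|\psi|_{1/2}+|\psi|_{1/2}^2$, and so $|\psi|_{1/2}^2\ge c\min(\xi^2,|\xi|)$.

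By \eqref{eq:psi}, the frequencies $|j|>R$ contribute at most $C\xi^2R^{1-2s'}$ to $|\psi|^2_{1/2}$. This is at most half of the lower bound if $R=C'\max(1,|\xi|)^{1/(2s'-1)}$ with $C'$ large. Then \eqref{eq:VF} yields
\[
V(\psi)\ge\frac{cN}{\max(n,R)}\sum_{|j|\le R}|j||\widehat\psi(j)|^2\ge c\min(v^2,N/R)\min(\xi^2,|\xi|),
\]
which implies the claim.
\end{proof}

\subsection{Proof of the upper bound and of (iv) for $d\ge2$}

Normalize $f\in\mathcal F_M^s$ so that $\mu(f)=0$ and $|f|_0=1$. Write $V=V(f)\asymp v^2$ and $\varphi_g(\xi)=\EE e^{\ii\xi S(g)}$. Esseen's smoothing inequality \cite[XVI.3]{Fel} gives, for every $\Xi>0$,
\begin{equation}\label{eq:ess}
\Delta_N(f)\le C\int_0^\Xi\big|\varphi_f(\xi)-e^{-\xi^2V/2}\big|\frac{\de\xi}\xi+\frac C{v\,\Xi}.
\end{equation}
Take $\Xi=n^{4s-2}$. Since $\delta_N\ge c\Theta/v^3\ge cn^{3/2-3s}/v$, the last term is $o(\delta_N)$.

\emph{Large $\xi$.} We have $N\Xi^{-b}=n^{d-4(1-s')}$, a positive power of $n$. So on $[v^{-1}\log N,\Xi]$, Lemmas~\ref{lem:damp} and~\ref{lem:osc} give $|\varphi_f(\xi)|\le e^{-c\log^2N}$. This range contributes $o(\delta_N)$.

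\emph{Small $\xi$.} Let $0<\xi\le v^{-1}\log N$. Fix a small $\eta>0$ and put $\Lambda=(\eta/\xi)^{1/\alpha}$, which tends to infinity uniformly in $\xi$. Write $f=g+r$, where $g$ carries the frequencies $|j|\le\Lambda$. Then $\xi L(g)\le C\eta$ and $V-V(g)=V(r)\le M^2N\Lambda^{-2s}$. Moreover, since $\iota/2-s\le\alpha$,
\[
\xi^2N\Lambda^{-2s}+\xi^3N\Lambda^{\iota/2-3s}\le C_\eta N\xi^p.
\]
For $\eta$ small enough, Lemma~\ref{lem:cum}(ii) shows that the cumulant series of $S(g)$ converges at $\ii\xi$, and
\begin{equation}\label{eq:log}
\log\varphi_g(\xi)=-\frac{\xi^2V}2+\frac{(\ii\xi)^3}6\Cum_3(g)+\mathcal O(\eta\Theta\xi^3)+\mathcal O_\eta(N\xi^p).
\end{equation}
The first implied constant does not depend on $\eta$. By Lemma~\ref{lem:cum}(ii) and \eqref{eq:delta}, the last three terms are together at most $C_\eta\delta_N((v\xi)^3+(v\xi)^p)$, which tends to zero uniformly. In particular $|\varphi_g(\xi)|\le2e^{-\xi^2V/2}$.

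To pass from $g$ to $f$, consider $F(\theta)=\varphi_{g+\theta r}(\xi)$ on $[0,1]$. We have
\[
F'(0)=\varphi_g(\xi)\sum_{k\ge1}\frac{(\ii\xi)^k}{(k-1)!}\Cum(r,\underbrace{g,\dots,g}_{k-1}).
\]
The term $k=1$ vanishes because $\mu(r)=0$. The term $k=2$ vanishes because $r$ and $g$ have disjoint spectra. By Lemma~\ref{lem:cum}(iii), the series is at most $C\xi^2N\Lambda^{-2s}$. Next, $g+\theta r$ satisfies the hypotheses of Lemma~\ref{lem:osc}, so Lemma~\ref{lem:damp} gives $|F''(\theta)|\le C\xi^2V(r)e^{-cv^2\xi^2}$. By Taylor's formula,
\begin{equation}\label{eq:fg}
|\varphi_f(\xi)-\varphi_g(\xi)|\le C_\eta N\xi^pe^{-cv^2\xi^2}.
\end{equation}
With $t=\xi\sqrt V$, \eqref{eq:log} and \eqref{eq:fg} give
\begin{equation}\label{eq:dom}
\big|\varphi_f(t/\sqrt V)-e^{-t^2/2}\big|\le C_\eta\,\delta_N(t^3+t^p)e^{-ct^2}.
\end{equation}
Inserting this in \eqref{eq:ess} proves $\Delta_N(f)\le C\delta_N$.

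\emph{The Edgeworth term.} Let $\iota\ge2$ and $s=(\iota+4)/6$, and fix $f$. Then $\Theta=n^{d-2}$, $\delta_N=\Theta/v^3$ and $Nv^{-p}=o(\delta_N)$. By \eqref{eq:VF} and dominated convergence, $V/v^2\to\sigma^2(f)$.

In Proposition~\ref{prop:G}(iii) we have $2m_i=|j_i|+|j'_i|+|j''_i|$. Expanding $w$ thus shows that $G(j,j',j'')/\Theta$ tends to the inner sum in the definition of $\tau(f)$. By Proposition~\ref{prop:G}(i) and \eqref{eq:three}, $|G|/\Theta\le C(|j||j'||j''|)^{2/3}$. The sum of this bound against $|\widehat f(j)\widehat f(j')\widehat f(j'')|$ is at most $C|f|_s^3$, by the Sobolev inequality. Hence $\Cum_3(g)/\Theta\to\tau(f)$.

Fix $t>0$. In \eqref{eq:log} and \eqref{eq:fg}, let $N\to\infty$ and then $\eta\to0$. We obtain
\[
\delta_N^{-1}\big(\varphi_f(t/\sqrt V)-e^{-t^2/2}\big)\to\gamma(\ii t)^3e^{-t^2/2},\qquad\gamma=\frac{\tau(f)}{6\sigma^3(f)}.
\]
Esseen's inequality also holds with $\Phi(x)$ replaced by $\Phi(x)+\gamma\delta_N(1-x^2)\Phi'(x)$, whose Fourier--Stieltjes transform is $(1+\gamma\delta_N(\ii t)^3)e^{-t^2/2}$. Small $\xi$ now contribute $o(\delta_N)$, by dominated convergence using \eqref{eq:dom} with one fixed $\eta$. The other contributions are $o(\delta_N)$ as before. \qed

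\subsection{Proof of the upper bound for $d=1$}

Now $v=1$, and Lemma~\ref{lem:cum} controls the cumulant series only on a bounded interval. We use Toeplitz determinants instead. Keep the normalization of $f$, and put $\sigma^2=|f|_{1/2}^2$, $L=L(f)\le C$ and $\psi=e^{\ii\xi f}$. Let $f_+$ and $f_-$ be the parts of $f$ with positive and negative frequencies, and let $h=\ii(f_--f_+)$.

Since $f_\pm$ are bounded and belong to $\HH^{1/2}$, the formula of Geronimo--Case and Borodin--Okounkov \cite{GC,BO} applies in the form proved in \cite{BW}:
\begin{equation}\label{eq:BO}
\varphi_f(\xi)=e^{-\xi^2\sigma^2/2}\det(1-A),\qquad
A_{j,j'}=\sum_{l\ge1}\widehat{e^{\xi h}}(j+l)\,\widehat{e^{-\xi h}}(-j'-l)\quad(j,j'\ge N).
\end{equation}
We need two more standard facts, both recalled in \cite{BW}. Let $P_+$ project onto nonnegative frequencies, and let $T(\psi)=P_+\psi P_+$ act on its range. Then
\begin{equation}\label{eq:T}
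\det\big(T(\bar\psi)T(\psi)\big)=e^{-\xi^2\sigma^2/2},\qquad T(\psi)^{-1}=T(e^{-\ii\xi f_+})T(e^{-\ii\xi f_-}).
\end{equation}
Apply \eqref{eq:ess} with $\Xi=N^{1/b}$ if $s<1$ and $\Xi=1/\delta_N$ otherwise, so that $1/\Xi\le C\delta_N$. Let $c_0>0$ be a small constant. We split the integral into three ranges. The Gaussian term is negligible in the last two.

\emph{Range $0<\xi\le c_0\log N$.} Young's inequality gives $|h^k|_s\le k^{s+1}ML^{k-1}$, so $|e^{\pm\xi h}|_s\le C\xi e^{C\xi}$. The operator $A$ is a product of two Hankel matrices. Bounding their Hilbert--Schmidt norms,
\[
\|A\|_\tr\le N^{1-2s}|e^{\xi h}|_s|e^{-\xi h}|_s\le C\xi^2e^{C\xi}N^{1-2s}\le1/2.
\]
Hence $|\log\det(1-A)+\Tr A|\le\|A\|_\tr^2$. Expanding the exponentials,
\[
\Tr A=\sum_l(l-N)_+\widehat{e^{\xi h}}(l)\widehat{e^{-\xi h}}(-l)
=\sum_{k\ge2}\frac{\xi^k}{k!}\sum_{j_1+\dots+j_k=0}\Gamma(j_1,\dots,j_k)\prod_a\widehat h(j_a),
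\]
where
\[
\Gamma(j_1,\dots,j_k)=\sum_{U\subseteq\{1,\dots,k\}}(-1)^{k-|U|}\Big(\sum_{a\in U}j_a-N\Big)_+.
\]
The rearrangement is justified by the same estimates with $|\widehat h|$ in place of $\widehat h$.

The term $k=2$ equals $-\frac12\xi^2\sum_j(|j|-N)_+|\widehat f(j)|^2=-\frac12\xi^2(\sigma^2-V)$. For $k\ge3$, $\Gamma$ vanishes unless $k\max_a|j_a|>N$. Pairing $U$ with $U\cup\{a\}$ shows that $|\Gamma|\le2^k\min_a|j_a|$. By Lemma~\ref{lem:cum}(i), these terms total at most $C\Theta\xi^3e^{C\xi}$. Since $N^{2-4s}\le C\Theta$, \eqref{eq:BO} gives
\[
|\log\varphi_f(\xi)+\xi^2V/2|\le C\Theta\xi^3e^{C\xi}\le1.
\]
This range therefore contributes at most $C\Theta$ to \eqref{eq:ess}.

\emph{Range $c_0\log N\le\xi\le\log^2N$.} Write $T(\bar\psi)T(\psi)=1-H^*H$, where $H=(1-P_+)\psi P_+$. Let $\lambda_i$ and $\lambda'_i$ be the eigenvalues of $H^*H$ and $PH^*HP$, in decreasing order. Then $\lambda'_i\le\lambda_i$ and, by \eqref{eq:psi},
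\[
\sum_i(\lambda_i-\lambda'_i)=\sum_{l>N}(l-N)|\widehat\psi(-l)|^2\le C\xi^2N^{1-2s'}.
\]
Now $\varphi_f(\xi)$ is the determinant of $P\psi P$ on the range of $P$, and $P\bar\psi P\psi P\le P-PH^*HP$. Thus $|\varphi_f(\xi)|^2\le\prod_i(1-\lambda'_i)$. By \eqref{eq:T}, $1-\lambda_i\ge e^{-2L\xi}$. So for $0<\theta\le1$,
\[
1-\lambda'_i\le(1-\lambda_i)^\theta\big(1+(\lambda_i-\lambda'_i)e^{2\theta L\xi}\big).
\]
Multiplying these bounds and using \eqref{eq:T} again,
\[
|\varphi_f(\xi)|^2\le\exp\big(-\theta\xi^2\sigma^2/2+C\xi^2N^{1-2s'}e^{2\theta L\xi}\big).
\]
Choose $\theta=c_0\xi^{-1}\log N$, with $c_0$ so small that $4Lc_0\le2s'-1$. This gives $|\varphi_f(\xi)|\le Ce^{-c\log^2N}$, which is negligible.

\emph{Range $\log^2N\le\xi\le\Xi$.} Put $D(\xi)=V(e^{\ii\xi f})$, so that $|\varphi_f|\le e^{-D/2}$. If $s\ge1$, Lemma~\ref{lem:osc} gives $D\ge c\log^2N$ and we are done. Let $s<1$. For $\lambda\ge1$, the same lemma shows that
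\begin{equation}\label{eq:dich}
D(\xi)\le4\lambda\quad\Longrightarrow\quad|\xi|\le C\lambda\ \text{ or }\ |\xi|\ge c\,\Xi\lambda^{-1/b}.
\end{equation}
Let $Z_\lambda=\{\xi\in[\log^2N,\Xi]:D(\xi)\le\lambda\}$, where $1\le\lambda\le c_1\log^2N$ and $c_1$ is small. By \eqref{eq:dich}, every point of $Z_\lambda$ is at least $c\,\Xi\lambda^{-1/b}$.

By \eqref{eq:V} and the triangle inequality, $\sqrt{D(\xi-\xi')}\le\sqrt{D(\xi)}+\sqrt{D(\xi')}$. So \eqref{eq:dich} also applies to differences of points of $Z_\lambda$. Cover $[0,\Xi]$ by $C\lambda^{1/b}$ intervals shorter than $c\,\Xi\lambda^{-1/b}$. Each meets $Z_\lambda$ in a set of diameter at most $C\lambda$. Hence $\int_{Z_\lambda}\de\xi/\xi\le C\lambda^{1+2/b}/\Xi$. Summing over integers $\lambda$,
\[
\int_{\log^2N}^\Xi e^{-D(\xi)/2}\frac{\de\xi}\xi\le\frac C\Xi\sum_{\lambda\ge1}\lambda^{1+2/b}e^{-\lambda/2}+Ce^{-c\log^2N}\log\Xi\le\frac C\Xi.
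\]
The three ranges together give $\Delta_N(f)\le C\delta_N$. \qed

\subsection{Proof of the lower bound and of (iii)}

\begin{lemma}\label{lem:low}
Let $f_0$ be a nonconstant real trigonometric polynomial and $0<\epsilon<|f_0|_0/2$. There are $c>0$ and, for all large $N$, real functions $f_N$ such that $\mu(f_N)=\mu(f_0)$, $|f_N-f_0|_s\le\epsilon$ and $\Delta_N(f_N)\ge c\,\delta_N$.
\end{lemma}

Since $M>1$, the class $\mathcal F^s_M$ contains a neighbourhood of $\cos2\pi x_1$. So the lemma gives the lower bound in (ii).

For (iii), consider the set of nonconstant $f$ such that $\Delta_N(f)>\varepsilon_N\delta_N$ for some $N\ge N_0$. It is dense in $\HH^s$ by the lemma. It is open because $f\mapsto W_N(f)$ is continuous in mean square and the Kolmogorov distance to $\Phi$ is lower semicontinuous under convergence in distribution. Intersecting over $N_0$ proves (iii).

\begin{proof}[Proof of Lemma~\ref{lem:low}]
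Constants may depend on $f_0$ and $\epsilon$. By \eqref{eq:Vb}, $V(f)\asymp v^2$ whenever $|f-f_0|_s\le\epsilon$. Steps 1 and 2 cover all cases except $d=1$, $s<2/3$, which is treated in Step 3.

\emph{Step 1: a large third cumulant.} Let $\Lambda=\lceil\Lambda_*\rceil$ if $s<\iota/6$, and $\Lambda=\max_in_i$ otherwise. Then $\Theta+N\Lambda^{\iota/2-3s}\asymp v^3\delta_N$. We construct complex polynomials $h_1,h_2,h_3$ with mean zero, degree at most $4\Lambda$ and $|h_a|_s\le C$, such that $\Cum(h_1,h_2,h_3)\ge cv^3\delta_N$. In each case $G$ is read from Proposition~\ref{prop:G}(iii).
\begin{itemize}
\item Let $\iota\ge2$ and $s<(\iota+4)/6$. Take
\[
\widehat h_1=\widehat h_2=\Lambda^{-s-\iota/2}\mathbf 1_{[\Lambda,2\Lambda]^\iota},\qquad\widehat h_3=\Lambda^{-s-\iota/2}\mathbf 1_{[-4\Lambda,-2\Lambda]^\iota}.
\]
Here $G=N$ on all contributing triples, so the cumulant is at least $N\Lambda^{\iota/2-3s}$.
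\item Let $\iota\ge2$ and $s\ge(\iota+4)/6$. Take $e^{2\ii\pi x_1}$, $e^{2\ii\pi x_2}$ and $e^{-2\ii\pi(x_1+x_2)}$. The cumulant is $N/(n_1n_2)$.
\item Let $\iota=1$ and $\zeta^2=\sum_{j=1}^{n_1}j^{2-2s}$. Take $\widehat h_1(j)=j^{1-2s}/\zeta$ for $1\le j\le n_1$, zero elsewhere, and
\[
\widehat h_2=n_1^{-s-1/2}\mathbf 1_{[n_1,2n_1]},\qquad\widehat h_3=n_1^{-s-1/2}\mathbf 1_{[-3n_1,-n_1]}.
\]
Here $G=Nj/n_1$, where $j$ is the frequency of $h_1$. The cumulant is at least $Nn_1^{-1-2s}\zeta\asymp\Theta$.
\end{itemize}
Replace each $h_a$ by a suitable choice of its real or imaginary part, and rescale. This gives real $h_a$ with $|h_a|_s\le\epsilon/3$ and $|\Cum(h_1,h_2,h_3)|\ge cv^3\delta_N$. By polarization,
\[
6\Cum(h_1,h_2,h_3)=\sum_{U\subseteq\{1,2,3\}}(-1)^{3-|U|}\Cum_3\Big(f_0+\sum_{a\in U}h_a\Big).
\]
So one of the eight functions on the right, which we call $f_N$, satisfies $|\Cum_3(f_N)|\ge cv^3\delta_N$.

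\emph{Step 2: from the cumulant to the distance.} We have $L(f_N)\le C\Lambda_*^\alpha=Cv$ if $d\ge2$, and $L(f_N)\le C=Cv$ if $d=1$. By Lemma~\ref{lem:cum}(ii), the cumulants $\gamma_k$ of $W_N(f_N)$ satisfy $|\gamma_k|\le C^kk!\,\delta_N$ for $k\ge3$, while $|\gamma_3|\ge c\delta_N$. Thus on a fixed complex disc $|t|<t_0$,
\[
\EE e^{\ii tW_N(f_N)}=\exp\big(-t^2/2+\delta_NR_N(t)\big),
\]
where the $R_N$ are analytic and uniformly bounded, with $|R_N'''(0)|\ge c$.

Suppose that $\Delta_N(f_N)/\delta_N\to0$ along a subsequence. By Montel's theorem we may assume that $R_N\to R$ locally uniformly, with $R\not\equiv0$. Let $\chi\in C_c^\infty(-t_0,t_0)$. Its Fourier transform is a Schwartz function, so integration by parts gives
\[
\Big|\int\chi(t)\big(\EE e^{\ii tW_N(f_N)}-e^{-t^2/2}\big)\de t\Big|\le C_\chi\Delta_N(f_N).
\]
Dividing by $\delta_N$ and passing to the limit, $\int\chi(t)e^{-t^2/2}R(t)\de t=0$ for every $\chi$. Hence $R\equiv0$, a contradiction.

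\emph{Step 3: $d=1$ and $s<2/3$.} Let $q=\lceil C_1N^{1/b}\rceil\asymp1/\delta_N$. For $0\le l<q$, let $f_N$ equal $\lfloor qf_0(l/q)\rfloor/q$ on $[\frac lq,\frac{l+1}q-\frac1{2Nq}]$. Interpolate linearly on the $q$ remaining arcs of the circle. The function $h=f_N-f_0$ satisfies $\|h\|_\infty\le C/q$, $\|h'\|_1\le C$ and $\|h'\|_2^2\le CN$, with $C$ independent of $C_1$. By \eqref{eq:gag},
\[
|h|_s^2\le C\int_0^\infty\min(Ny^2,y/q)\,y^{-1-2s}\de y\le CN^{2s-1}q^{2s-2}\le CC_1^{2s-2}.
\]
This is at most $\epsilon^2$ for large $C_1$.

The expected number of nodes in the interpolation arcs is $1/2$. So $S(f_N)\in\ZZ/q$ with probability at least $1/2$. Since $V(f_N)\le C$, Chebyshev's inequality shows that at most $Cq$ points of $\ZZ/q$ together carry probability at least $1/4$. Thus $S(f_N)$ has an atom of mass at least $c/q$, and $\Delta_N(f_N)\ge c/(2q)$. Finally, adding a constant to $f_N$ adjusts its mean without changing $\Delta_N$.
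\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

By \eqref{eq:VF}, $N^{1+1/d}\VV[\widehat\mu_N(f)]=\sum_jn(1-w(j))|\widehat f(j)|^2$. The weight $n(1-w(j))$ is at most $C|j|$ and tends to $\sum_i|j_i|/\kappa_i$. The limit follows by dominated convergence if $f\in\HH^{1/2}$, and by Fatou's lemma otherwise.

Let $f\in\HH^{1/2}$ and let $g$ be a Fourier partial sum of $f$. The CLT holds for $g$ by (ii). By \eqref{eq:Vb}, $V(f-g)/v^2\le C|f-g|_{1/2}^2$ uniformly in $N$. As the degree of $g$ grows, this bound tends to zero and $\sigma(g)\to\sigma(f)$. The CLT for $f$ follows. \qed

\subsection{Proof of Proposition~\ref{prop:est} and Corollary~\ref{cor}}

Unbiasedness follows from \eqref{eq:V} and $\rho^{(2)}=N^2-|K|^2$.

Write $|K(x,y)|^2=N^2q(z)$, where $z\in[-1/2,1/2]^d$ represents $x-y$. Then $q(z)=\prod_iq_i(z_i)$, with
\[
q_i(t)=\frac1{n_i^2}\sum_{l,l'=0}^{n_i-1}\cos2\pi(l-l')t\le\min\Big(1,\frac1{4n_i^2t^2}\Big),\qquad\int q_i=\frac1{n_i}.
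\]
For $|t|\le1/n_i$, the terms with $|l-l'|\le n_i/2$ give $1-q_i(t)\ge cn^2t^2$. For larger $|t|$ we have $q_i(t)\le1/4$. Hence $1-q(z)\ge c\min(1,n^2|z|^2)$. If $f$ is Lipschitz, it follows that
\[
h(x,y):=(f(x)-f(y))^2\frac{q(z)}{1-q(z)}\le Cq(z)\Big(n^{-2}+\sum_iz_i^2\Big).
\]
Since $z_i^2q_i(z_i)\le Cn^{-2}$, we get $h\le Cn^{-2}$ and $\int h(x,y)\de y\le Cn^{-d-1}$ for every $x$.

The variance of $\sum_{a\ne a'}h(u_a,u_{a'})$ equals
\[
2\int h^2\rho^{(2)}+4\int h(x_1,x_2)h(x_1,x_3)\rho^{(3)}+\int h(x_1,x_2)h(x_3,x_4)\big(\rho^{(4)}-\rho^{(2)}\otimes\rho^{(2)}\big).
\]
The last integral is nonpositive, because $h\ge0$ and $\rho^{(4)}\le\rho^{(2)}\otimes\rho^{(2)}$ by Fischer's determinant inequality. Hadamard's inequality gives $\rho^{(k)}\le N^k$, so the first two terms are $\mathcal O(n^{d-3})$ and $\mathcal O(n^{d-2})$. Dividing by $4n^{2d-2}$ gives $\VV[\widetilde\sigma_N^2(f)]=\mathcal O(N^{-1})$. Together with Theorem~\ref{thm:main}(i), this shows that $\widetilde\sigma_N(f)\to\sigma(f)$ in mean square for Lipschitz $f$.

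Now let $f\in\HH^{1/2}$ and let $g$ be a trigonometric polynomial. For each realization $\widetilde\sigma_N$ is a seminorm, so
\[
\EE|\widetilde\sigma_N(f)-\widetilde\sigma_N(g)|^2\le\EE\widetilde\sigma_N^2(f-g)=V(f-g)/v^2\le C|f-g|_{1/2}^2.
\]
Consistency for $f$ follows by density, and the studentized CLT follows from Slutsky's lemma.

For Corollary~\ref{cor}, apply Theorem~\ref{thm:main}(i) to linear combinations of the $f_l$ and use the Cram\'er--Wold theorem. The convergence of the estimated matrix follows from Proposition~\ref{prop:est} by polarization. \qed

\end{document}
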